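\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{mydef}{Definition}[section]
\newtheorem{myrem}{Remark}[section]
\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\newcommand{\E}{\textsf{E}}
\newcommand{\PP}{\textsf{P}}
\newcommand{\QQ}{\textsf{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[Block diagonal matrices with adaptive heights]{Group-Sparse Recovery in Every Basis by Block Diagonal $\varphi$-Sub-Gaussian Matrices with Adaptive Block Heights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A block diagonal random matrix with $L$ blocks of prescribed heights may need $Lsg$ rows to recover signals supported on $s$ out of $G$ groups of size $g$. We prove that if the heights are chosen while measuring, then $O(s(g+\log G)+L\log(2sL))$ rows recover any fixed signal stably and robustly, in every orthonormal basis and for every $\varphi$-sub-Gaussian law of the entries. Lower bounds show that adaptivity is necessary and that none of the terms can be removed.
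\end{abstract}

\maketitle

\section{Introduction}

A dense Gaussian matrix is a universal tool for compressed sensing: the number of rows needed to recover a sparse signal does not depend on the orthonormal basis in which the signal is sparse. When the signal is divided among $L$ sensors, each of which sees only its own part, the measurement matrix is block diagonal and universality is lost.

The usual way to quantify the loss is the restricted isometry property (RIP). Eftekhari et al.\ \cite{EYRW} established it for sub-Gaussian blocks, Koep et al.\ \cite{KBM} treated group-sparse signals, and Chen et al.\ \cite{CDD} allowed $\varphi$-sub-Gaussian entries, with a bound quadratic in the sparsity. All these bounds contain a coherence factor which can be as large as $L$. No improvement of the analysis can remove it. In the canonical basis the whole signal may lie in any one block, so every block must be tall enough to recover it alone.

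This obstruction relies on the heights of the blocks being fixed in advance. We ask what happens if they are not. Each sensor still produces independent random rows, and knows neither the basis nor the data of the other sensors. The decoder may only ask a sensor for one more measurement. \emph{Is this enough to restore universality?} For a basis which respects the blocks one can treat the sensors separately. In a general basis, however, no single block of the signal need be sparse, and large coefficients may hide the blocks in which the small ones have to be measured.

We show that the answer is yes. For $s$ active groups out of $G$, each of size at most $g$, a total of
\[
O\big(s(g+\log G)+L\log(2sL)\big)
\]
rows suffices in every basis. For $s\le\sqrt G$ this is the rate of a dense Gaussian matrix plus logarithmically many rows per sensor. It involves neither the coherence nor the dynamic range of the signal, and $\varphi$ affects only the constant. Unlike an RIP estimate, the guarantee holds with high probability for each fixed signal. This is unavoidable, since $Lsg$ rows are needed if either the heights are non-adaptive or the guarantee is uniform.

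Several earlier works are related. Srinivasa et al.\ \cite{SDR} adapt the heights of a block diagonal sketch to a given subspace, and content-dependent sampling rates are used empirically in image acquisition \cite{YWZ}. Malioutov et al.\ \cite{MSW} and Ward \cite{Ward} use additional measurements to decide when a single dense matrix has enough rows. In adaptive sensing \cite{IPW,DMNW} the decoder designs or selects the measurement vectors themselves, which is not allowed here. We know of no earlier basis-independent bound of the above order for block diagonal matrices.

Our starting point is to sample each block in proportion to the energy of the current residual. This is a form of Neyman allocation; Heinrich \cite{Hei} used estimated norms in a similar way to separate adaptive from non-adaptive randomized algorithms. Such an allocation cancels the coherence in one step of an iterative method. The difficulty is that we cannot afford to measure the known coefficients, or all the block energies, afresh at every step. The same rows must therefore be applied to vectors which depend on them. We handle this by a lower isometry bound that is uniform in the heights, and by a change of measure which shows that each sample reveals only boundedly much about the rows used to allocate it. The latter is in the spirit of the reusable holdout of Dwork et al.\ \cite{DFHPRR}.

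\subsection{Organization of the paper}
Section 2 fixes the notation and collects the estimators we use. In Section 3 we first prove the lower isometry bound, then the recovery theorem, and finally the lower bounds on the number of rows.

\section{Preliminaries}

\subsection{Notations}
Let $D=dL$ and $[n]=\{1,\dots,n\}$. For $z\in\mathbb C^{D}$ we denote its blocks by $z^1,\dots,z^L\in\mathbb C^d$, and $P_l$ is the coordinate projection onto the $l$-th block. If $\Pi_V$ is the orthogonal projection onto a subspace $V$, the \emph{block leverage scores} of $V$ are
\[
\tau_l(V)=\operatorname{tr}(P_l\Pi_V).
\]
They increase with $V$ and sum to $\dim V$. We write $\|X\|_{\psi_1}=\inf\{t>0:\E e^{|X|/t}\le2\}$. Unless stated otherwise, constants, including those implicit in $\lesssim$, depend only on the number $K$ in \eqref{H} below.

\subsection{$\varphi$-sub-Gaussian rows}
Let $\varphi$ be an Orlicz $N$-function. A centered variable $X$ is $\varphi$-sub-Gaussian with norm at most $a$ if $\E e^{\lambda X}\le e^{\varphi(a\lambda)}$ for all $\lambda\in\mathbb R$, see \cite{BK}. Then $\E e^{|X|/a}\le 2e^{\varphi(1)}$, and Jensen's inequality gives $\|X\|_{\psi_1}\le a(1+\varphi(1)/\log2)$.

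Block $l$ has a sequence of rows $\xi_{l,1},\xi_{l,2},\ldots\in\mathbb R^d$. We assume that all rows are independent, that the rows of one block are identically distributed, and that each row $\xi$ satisfies
\begin{equation}\label{H}
\E\,\xi\xi^\top=I_d,\qquad \|\xi^\top z\|_{\psi_1}\le K\|z\|_2\quad\text{for all } z\in\mathbb R^d .
\end{equation}
This covers isotropic $\varphi$-sub-Gaussian vectors, whose entries may be dependent. By Bernstein's inequality it also covers the model of \cite{CDD}, in which the entries are independent copies of a $\varphi$-sub-Gaussian variable of variance one. In both cases $K$ depends only on $\varphi$ and $a$.

It follows from \eqref{H} that there are constants $\kappa\ge1$ and $c>0$ such that, for $z\in\mathbb C^d$,
\begin{equation}\label{mom}
\E|\xi^\top z|^2=\|z\|_2^2,\qquad \E|\xi^\top z|^4\le\kappa\|z\|_2^4,
\end{equation}
and, again by Bernstein's inequality,
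\begin{equation}\label{bern}
\PP\Big\{\frac1k\sum_{i\le k}|\xi_{l,i}^\top z|>2\|z\|_2\Big\}\le 2e^{-ck}.
\end{equation}

\subsection{Estimation of energies and means}
Let $\beta=\lceil32\kappa\rceil$. Split $q\beta$ rows of one block into $q$ consecutive batches, average $|\xi^\top z|^2$ over each batch, and take a median of the averages. Let $\mathcal E_q(z)$ be twice this median, rounded up to an integer power of $2$ (or $0$ if the median is $0$). We call $\mathcal E_q(z)$ \emph{accurate} if
\[
\|z\|_2^2\le\mathcal E_q(z)\le6\|z\|_2^2 .
\]

\begin{mylem}\label{energy}
For fixed $z\in\mathbb C^d$, the estimate $\mathcal E_q(z)$ is accurate with probability at least $1-2^{-q/2}$.
\end{mylem}
\begin{proof}
By \eqref{mom} and Chebyshev's inequality, a batch average lies outside $[\frac12\|z\|_2^2,\frac32\|z\|_2^2]$ with probability at most $1/8$. At least half of them do so with probability at most $2^q8^{-q/2}$.
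\end{proof}

\begin{mylem}[Lugosi and Mendelson \cite{LM}]\label{mean}
There is a universal constant $C_0\ge1$ with the following property. For $t\ge1$ and $N\ge C_0t$ there is an estimator $\widehat\mu$ such that, for i.i.d.\ vectors $X_1,\dots,X_N\in\mathbb R^n$ with any mean $\mu$ and covariance $\Sigma$,
\[
\|\widehat\mu(X_1,\dots,X_N)-\mu\|_2\le C_0\Big(\sqrt{\operatorname{tr}\Sigma/N}+\sqrt{t\|\Sigma\|_{l_2\to l_2}/N}\Big)
\]
with probability at least $1-2e^{-t}$.
\end{mylem}

\subsection{Poisson tails}
For a Poisson variable $N$ with mean $\lambda$ and an integer $k\ge1$, we use the standard relations
\begin{equation}\label{poi}
\E2^N=e^\lambda,\qquad \PP\{N<\lambda/2\}\le e^{-\lambda/8},\qquad \PP\{N\ge k\}\le\lambda^k/k!.
\end{equation}

\section{Main Results and Proofs}

\subsection{A lower isometry bound for all heights}
For $\mathbf k=(k_1,\dots,k_L)\in\mathbb N^L$ define the random seminorm
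\[
\|z\|_{\mathbf k}=\Big(\sum_{l=1}^L\Big(\frac1{k_l}\sum_{i\le k_l}|\xi_{l,i}^\top z^l|\Big)^2\Big)^{1/2}.
\]
The two-sided Gaussian embeddings of a subspace $V$ in \cite{SDR} use heights whose sum can be of order $L\dim V$. We need only a lower estimate, but with heights proportional to the leverage scores, and simultaneously for all larger heights. The proof combines a small-ball estimate, as in \cite{Men}, with a compression argument. Counting the corrections of an online predictor in order of decreasing weight is also the method of Burstein, Iosevich and Krause \cite{BIK} for bounded orthonormal systems.

\begin{mytheo}\label{sub}
There are constants $A,c_0>0$ with the following property. Let $V\subset\mathbb C^D$ be a fixed subspace and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, we have $\|z\|_{\mathbf k}\ge c_0\|z\|_2$ for all $z\in V$ and all $\mathbf k$ such that
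\begin{equation}\label{adm}
k_l\ge A\big(\tau_l(V)+\log(2L/\varepsilon)\big),\qquad l\in[L].
\end{equation}
\end{mytheo}

\begin{proof}
Put $\rho=1/(4\kappa)$, $\gamma=\rho/400$ and $\tau_l=\tau_l(V)$. After multiplication by a complex scalar, any nonzero $z\in V$ satisfies $\|\re z\|_2=1$ and $\|z\|_2^2\le2$. We consider only such $z$, and only $\mathbf k$ satisfying \eqref{adm}. It suffices to show that $\|z\|_{\mathbf k}\ge\gamma$.

Given $z$, discard the blocks with $\|\re z^l\|_2^2<1/(2L)$. For the remaining blocks, let $\alpha_l$ be the largest integer power of $2$ not exceeding $\|\re z^l\|_2$, and let $\omega_l=\alpha_l^2/k_l$. The numbers $\alpha_l$ belong to a fixed set of at most $3L$ values, and
\[
\tfrac18\le\sum_l\alpha_l^2=\sum_lk_l\omega_l\le1 .
\]
Here and below the sums run over the remaining blocks.

For a row $\xi$ of block $l$, extended by zeros to $\mathbb R^D$, put $a(\xi)=\Pi_V\xi$. Then $\E\|a(\xi)\|_2^2=\tau_l$, and $\re\langle a(\xi),v\rangle=\xi^\top\re v^l$ for $v\in V$. Call $\xi$ \emph{short} if $\|a(\xi)\|_2^2\le8\tau_l/\rho$. This fails with probability at most $\rho/8$. Let $(\xi'_{l,i})$ be an independent copy of the rows, and let $\chi_{l,i}$ be the indicator that both $\xi_{l,i}$ and $\xi'_{l,i}$ are short. Define
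\begin{gather*}
f_l(\xi,v)=\min\{|\xi^\top\re v^l|/\alpha_l,\,1\},\qquad
\Delta_{l,i}(v)=\chi_{l,i}\big(f_l(\xi'_{l,i},v)-f_l(\xi_{l,i},v)\big),\\
Z(z,\mathbf k)=\sum_l\omega_l\sum_{i\le k_l}\Delta_{l,i}(z).
\end{gather*}
We claim that, for $A$ large enough,
\begin{equation}\label{sym}
\PP\Big\{\sup_{z,\mathbf k}Z(z,\mathbf k)>4\gamma\Big\}\le\varepsilon/4 .
\end{equation}
Exchanging $\xi_{l,i}$ and $\xi'_{l,i}$ changes the sign of $\Delta_{l,i}$. We may therefore insert independent uniform signs $\epsilon_{l,i}$ in $Z$ and condition on all rows.

Given $(z,\mathbf k)$, list the blocks in order of non-increasing $\omega_l$. Go through their pairs of rows in this order, maintaining a vector $v\in V$ which starts at $0$. If $\chi_{l,i}=1$ and one row $\xi$ of the pair satisfies $|\xi^\top\re(z-v)^l|>\gamma\alpha_l$, make the \emph{correction}
\[
v\leftarrow v\pm\gamma\alpha_l\,a(\xi)/\|a(\xi)\|_2^2,
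\]
using the sign of $\xi^\top\re(z-v)^l$. At most one correction is made per pair. It decreases $\|z-v\|_2^2$ by at least $\gamma^2\alpha_l^2/\|a(\xi)\|_2^2\ge\gamma^2\rho A\omega_l/8$. Hence the sum $W$ of the weights $\omega_l$ over all corrections satisfies
\begin{equation}\label{W}
W\le16/(\gamma^2\rho A).
\end{equation}

The \emph{record} of an initial segment of the list of blocks consists of the indices $l$, the numbers $\alpha_l,k_l$, and one of five symbols for each pair: no correction, or the row and the sign used. Let $p_{l,i}\in[-1,1]$ be the value of $\Delta_{l,i}(v)$ just before the pair $(l,i)$ is processed. The record determines these values on its segment, and they do not depend on the signs $\epsilon_{l,i}$. Define $B$ by $4e^{-\gamma B}=\gamma^2/4$. For a record with $n$ pairs and $n'$ corrections, the exponential Markov inequality gives
\[
\PP_\epsilon\Big\{\sum\epsilon_{l,i}p_{l,i}>\gamma n+Bn'\Big\}\le e^{-\gamma^2n/2-\gamma Bn'} .
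\]
The sum of the right side over all choices of symbols is $e^{-\gamma^2n/2}(1+\gamma^2/4)^n\le e^{-\gamma^2n/4}$. Its sum over all records is thus at most
\[
\sum_{r\ge1}\Big(3L^2\sum_{k\ge A\log(2L/\varepsilon)}e^{-\gamma^2k/4}\Big)^r\le\varepsilon/4
\]
for large $A$. Outside an event of this probability, $\sum\epsilon_{l,i}p_{l,i}\le\gamma n+Bn'$ on every initial segment, for every $(z,\mathbf k)$. Since the weights are non-increasing, summation by parts yields $\sum\omega_l\epsilon_{l,i}p_{l,i}\le\gamma+BW$. Moreover, $|\Delta_{l,i}(z)-p_{l,i}|$ is at most $2$ at a correction and at most $2\gamma$ elsewhere. Therefore
\[
\sum\omega_l\epsilon_{l,i}\Delta_{l,i}(z)\le3\gamma+(B+2)W,
\]
and \eqref{sym} follows from \eqref{W}.

By Hoeffding's inequality, with probability at least $1-\varepsilon/2$, at least half of $\xi_{l,1},\dots,\xi_{l,k}$ are short for all $l$ and all $k\ge A\log(2L/\varepsilon)$. Fix rows with this property, and suppose that $\|z\|_{\mathbf k}<\gamma$ for some $(z,\mathbf k)$. By the Cauchy--Schwarz inequality,
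\[
\sum\omega_lf_l(\xi_{l,i},z)\le\|z\|_{\mathbf k}<\gamma.
\]
The Paley--Zygmund inequality and \eqref{mom} show that $f_l(\xi'_{l,i},z)\ge1/\sqrt2$ with probability at least $\rho$. Thus $\sum\omega_l\chi_{l,i}f_l(\xi'_{l,i},z)$ has conditional mean at least $\frac18\cdot\frac12(\rho/\sqrt2-\rho/8)\ge\rho/32$. Its conditional variance is at most $\sum_lk_l\omega_l^2\le1/(A\log2)$. For large $A$ it exceeds $\rho/64$ with conditional probability at least $1/2$, and then $Z(z,\mathbf k)>4\gamma$. By \eqref{sym}, the rows just considered have probability at most $\varepsilon/2$. This proves the theorem with $c_0=\gamma/\sqrt2$.
\end{proof}

\subsection{Group-sparse recovery with adaptive heights}
Let $\cS=\{\cS_1,\dots,\cS_G\}$ be a partition of $[D]$ into groups of size at most $g$, and let $s\in[G]$. For $x\in\mathbb C^D$, write $x_{(j)}$ for its restriction to $\cS_j$. For $J\subset[G]$, let $x_J$ agree with $x$ on the groups in $J$ and vanish elsewhere. Put
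\[
\|x\|_{\cS,\infty}=\max_j\|x_{(j)}\|_2,\qquad \sigma_s(x)=\min_{|J|\le s}\|x-x_J\|_2 .
\]
Thus $x$ is $s$-group-sparse exactly when $\sigma_s(x)=0$. Let $\Psi$ be a unitary matrix with row blocks $\Psi_l\in\mathbb C^{d\times D}$. The measurements of sensor $l$ are
\[
b_{l,i}=\xi_{l,i}^\top\Psi_lx+\nu_l\zeta_{l,i},\qquad i=1,2,\dots
\]
The noise levels $\nu=(\nu_l)\in\mathbb R^L$ are unknown. The variables $\zeta_{l,i}$ are i.i.d., independent of the rows, centered, of variance one, and satisfy $\|\zeta_{l,i}\|_{\psi_1}\le K$.

\begin{mydef}
A procedure with adaptive heights repeatedly chooses a block $l$ and reads its next pair $(\xi_{l,i},b_{l,i})$, until it stops and returns a vector $\widehat x$. Its decisions may depend on $\Psi$, $\cS$, the pairs already read, and internal randomness.
\end{mydef}

If $m_l$ rows are read in block $l$, the measurement matrix is $\mathbf B=\operatorname{diag}(\Phi_1,\dots,\Phi_L)$, where $\Phi_l$ consists of the first $m_l$ rows of that block. It has $M=\sum_lm_l$ rows. For equal and fixed heights, and for fixed distortion and failure probability, the sufficient conditions for the group-RIP given in \cite{KBM} (sub-Gaussian entries) and \cite{CDD} ($\varphi$-sub-Gaussian entries) are, respectively,
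\begin{align*}
M&\gtrsim L\mu_\cS^2\,s\log D\,\log^2s\,\big(\log G+g\log(s/\mu_\cS)\big),\\
M&\gtrsim L\mu_\cS^2\,s^2\log^2D\,\big(\log^2G+g^2\log^2(s/\mu_\cS)\big).
\end{align*}
Here $\mu_\cS=\min\{\sqrt d\max_i\|\boldsymbol\psi_i\|_{\cS,\infty},1\}$, where $\boldsymbol\psi_i$ are the rows of $\Psi$, so that $1\le L\mu_\cS^2\le L$. Our main result is the following.

\begin{mytheo}\label{main}
Assume \eqref{H}, and let $\eta\in(0,1)$. For every unitary $\Psi$ and every partition $\cS$ there is a procedure with adaptive heights which always reads
\begin{equation}\label{M}
M\lesssim s\big(g+\log(2G/\eta)\big)+L\log(2sL/\eta)
\end{equation}
rows, and which for every $x\in\mathbb C^D$ and every $\nu$ satisfies, with probability at least $1-\eta$,
\begin{equation}\label{err}
\|\widehat x-x\|_{\cS,\infty}\le\frac{\sigma}{\sqrt s},\qquad\text{where }\ \sigma^2=\sigma_s(x)^2+\|\nu\|_2^2 .
\end{equation}
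In particular, without noise an $s$-group-sparse signal is recovered exactly.
\end{mytheo}

We first absorb the noise into the signal. Append $\zeta_{l,i}$ to $\xi_{l,i}$, append a zero row to each $\Psi_l$, and let $w$ have the entry $\nu_l$ in the new coordinate of block $l$ and zeros elsewhere. The extended rows satisfy \eqref{H} with $d+1$ and $2K$ in place of $d$ and $K$, and all constants below refer to them. Now
\[
b_{l,i}=\xi_{l,i}^\top y^l,\qquad y=\Psi x+w,\qquad \Psi^*\Psi=I,\quad\Psi^*w=0,\quad\|w\|_2=\|\nu\|_2 .
\]
For a row $\xi$ that it has read, the decoder can compute $\Psi_l^*\xi$ and $\xi^\top(y-\Psi u)^l$ for any $u$. It will use nothing else.

\medskip\noindent\textbf{The procedure.}
According to their index modulo $3$, divide the rows of each block into \emph{test}, \emph{sampling} and \emph{fitting} rows. The seminorms $\|\cdot\|_{\mathbf k}$ are formed from the fitting rows. Let $V_J=\{\Psi u_J:u\in\mathbb C^D\}$, and set
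\[
\Lambda=\lceil C_1(g+\log(2G/\eta))\rceil,\qquad N_*=C_2s\Lambda,\qquad h=\lceil C_3\log(2sL/\eta)\rceil .
\]
Here $C_2=3328\,C_4^2$ with $C_4=1+4/c_0$, and $C_1,C_3$ are then taken sufficiently large. We use the estimator $\widehat\mu$ of Lemma \ref{mean} with $N=\Lambda$ and $t=c_1\Lambda$, where $c_1=1/(4C_0^2\kappa)$, identifying $\mathbb C$ with $\mathbb R^2$.

Compute $\theta_0=(\sum_l\mathcal E_h(y^l))^{1/2}$ from the first sampling rows, and return $0$ if $\theta_0=0$. Start with $u=\widehat x=0$, with $I=I'=\emptyset$, and with counters $n_l=0$. At level $t=1,2,\dots$, put $\theta_t=2^{-t}\theta_0$ and do the following.

\begin{enumerate}
\item[(a)] Let $r=y-\Psi u$. For each $l$, compute $e_l=\mathcal E_{h+10n_l}(r^l)$ from the first test rows of block $l$. If all $e_l$ vanish, return $u$.

\item[(b)] Draw independent Poisson variables $N_{l,a}$, $l\in[L]$, $a\in[\Lambda]$, with means $e_l/\theta_t^2$. Put $N_l=\sum_aN_{l,a}$ and $N=\sum_lN_l$. If $\sum_ln_l+N>N_*$, return $\widehat x$. Otherwise increase each $n_l$ by $N_l$. If $N<\Lambda/2$, the level is \emph{idle}: set $\widehat x=u$ and go to the next level.

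\item[(c)] For each $(l,a)$ read a set $\mathcal R_{l,a}$ of $N_{l,a}$ new sampling rows of block $l$, and set
\[
Y_a=\sum_l\sum_{\xi\in\mathcal R_{l,a}}\frac{\theta_t^2}{e_l}(\xi^\top r^l)\Psi_l^*\xi,\qquad
\widehat x_{(j)}=u_{(j)}+\widehat\mu\big((Y_1)_{(j)},\dots,(Y_\Lambda)_{(j)}\big).
\]

\item[(d)] Set $I=\{j:\|\widehat x_{(j)}\|_2>4\theta_t\}$, and add to $I'$ all $j$ with $\|\widehat x_{(j)}\|_2>2\theta_t$. If $|I'|>2s$, return $\widehat x$. Otherwise put $k_l=\lceil A\tau_l(V_{I'})\rceil+h$, and replace $u$ by a minimizer of $\|y-\Psi u\|_{\mathbf k}$ subject to $u=u_I$.
\end{enumerate}

Ties are broken by fixed rules. Only the sampling rows are new at each level, while the test and fitting rows are reused.

\begin{proof}[Proof of Theorem \ref{main}]
At most $N_*+1$ levels have $N\ge1$, and after a level with $N=0$ the Poisson means are multiplied by $4$. So the procedure stops almost surely. At most $2N_*/\Lambda=2C_2s$ levels reach (c). The numbers $k_l$ never decrease, and $\sum_l\tau_l(V_{I'})\le2sg$ whenever a fit is made. The numbers of test, sampling and fitting rows used are therefore at most
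\[
\beta(Lh+10N_*),\qquad \beta Lh+N_*,\qquad 2Asg+L(h+1).
\]
Since $M$ is at most three times their sum, \eqref{M} holds. To prove \eqref{err}, we exclude four events of probability at most $\eta/4$ each. For $\theta>0$ put
\[
J(\theta)=\{j:\|x_{(j)}\|_2>\theta\},\qquad
R(\theta)^2=\|y-\Psi x_{J(\theta)}\|_2^2=\|w\|_2^2+\sum_{j\notin J(\theta)}\|x_{(j)}\|_2^2 .
\]

\smallskip\noindent\emph{Step 1: the fitting rows.}
The sets $J(\theta)$ are deterministic and nested, so at most $2s+1$ of them have cardinality at most $2s$. For each such set $J$, apply Theorem \ref{sub} to $V_J$ with $\varepsilon=\eta/(24s)$. Apply also \eqref{bern} to every block of $y-\Psi x_J$ and every $k\ge h$. If $C_3$ is large, then with probability at least $1-\eta/4$, for all these $J$,
\begin{align}
\|z\|_{\mathbf k}&\ge c_0\|z\|_2 &&\text{if $z\in V_J$ and all } k_l\ge A\tau_l(V_J)+h,\label{f1}\\
\|y-\Psi x_J\|_{\mathbf k}&\le2\|y-\Psi x_J\|_2&&\text{if all } k_l\ge h.\label{f2}
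\end{align}
Suppose that on this event a fit is made at a level with $\|\widehat x-x\|_{\cS,\infty}\le\theta_t$. Then
\begin{equation}\label{sand}
J(5\theta_t)\subset I\subset J(3\theta_t)\subset I'.
\end{equation}
This is the reason for keeping two sets. The fit takes place inside $V_{J(3\theta_t)}$, which is one of our deterministic subspaces, and the heights computed from $I'$ are large enough for \eqref{f1} to apply to it. If $J=J(\theta)\subset I$, then \eqref{f1}, the minimality of $u$ and \eqref{f2} give
\[
c_0\|\Psi(u-x_J)\|_2\le\|\Psi(u-x_J)\|_{\mathbf k}\le2\|y-\Psi x_J\|_{\mathbf k}\le4R(\theta).
\]
Consequently
\begin{equation}\label{fit}
\|y-\Psi u\|_2\le C_4R(\theta)\qquad\text{whenever } J(\theta)\subset I .
\end{equation}
This also holds for the initial values $u=0$ and $I=\emptyset$.

\smallskip\noindent\emph{Step 2: the test rows.}
We show that all energy estimates are accurate with probability at least $1-\eta/4$. Fix $l$. Consider an auxiliary procedure, with law $\QQ$, which knows $y$ and differs only in its treatment of block $l$:
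\begin{itemize}
\item in (a) it regards $e_l$ as zero exactly when $r^l=0$;
\item in (b) it draws the $N_{l,a}$ with mean $\|r^l\|_2^2/\theta_t^2$;
\item if $N_l\ge1$, it chooses the number $e_l$ to be used in (c) uniformly among the three smallest powers of $2$ that are at least $\|r^l\|_2^2$.
\end{itemize}
An accurate estimate is always one of these three numbers. The auxiliary run is independent of the test rows of block $l$, and it has at most $2C_2s+1$ different residuals $r$. By Lemma \ref{energy}, for each $n\ge0$,
\begin{equation}\label{Q}
\QQ\{\mathcal E_{h+10n}(r^l)\text{ is inaccurate for some residual } r\}\le(2C_2s+1)2^{-h/2-5n}.
\end{equation}

Now condition on all rows. A \emph{history} lists, for finitely many initial levels, all Poisson variables and, at the levels with $N_l\ge1$, the number $e_l$. In both procedures the state is the same function of the history, because $e_l$ does not appear in (c) when $N_l=0$. Take a history of the true procedure along which all tests of block $l$ are accurate, and compare its two probabilities level by level. The factors coming from the other blocks coincide, as do those from block $l$ when $r^l=0$. When $r^l\ne0$, the ratio of the factors from block $l$ is
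\[
\Big(\frac{e_l}{\|r^l\|_2^2}\Big)^{N_l}\exp\Big(-\frac{\Lambda(e_l-\|r^l\|_2^2)}{\theta_t^2}\Big)\,3^{\min\{N_l,1\}}\le18^{N_l}.
\]
If the history ends with $n_l=n$, it is therefore at most $18^n$ times as likely under $\PP$ as under $\QQ$.

The histories which end just before the first inaccurate test of block $l$ are mutually exclusive. Sum over those with $n_l=n$, integrate over the rows, and use \eqref{Q}. We obtain
\[
\PP\{\text{some test of block $l$ is inaccurate}\}\le(2C_2s+1)2^{-h/2}\sum_{n\ge0}\Big(\frac{18}{32}\Big)^n .
\]
Sum over $l$, and add $L2^{-h/2}$ for the estimates defining $\theta_0$. The result is at most $\eta/4$ for large $C_3$.

\smallskip\noindent\emph{Step 3: the sampling rows.}
Let $\mathcal F_{t-1}$ be generated by all test and fitting rows and by the run before level $t$. Let $N^{(t)}$ be the value of $N$ at level $t$, and let $\lambda_t=\Lambda\sum_le_l/\theta_t^2$ be its conditional mean. Both are taken to be zero if (b) is not reached. Call level $t$ \emph{bad} if its tests are accurate but it sets $\widehat x$ to a value with $\|\widehat x-x\|_{\cS,\infty}>\theta_t$.

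Condition on $\mathcal F_{t-1}$, and suppose that (b) is reached with accurate tests. Define the $Y_a$ by the formula in (c), whether or not (c) is carried out. They are i.i.d.\ compound Poisson vectors with mean
\[
\sum_l\Psi_l^*r^l=\Psi^*r=x-u .
\]
For a unit vector $v\in\mathbb C^D$, the Cauchy--Schwarz inequality and \eqref{mom} give
\begin{equation}\label{var}
\operatorname{Var}\big(\re\langle Y_a,v\rangle\big)\le\sum_{l:\,e_l>0}\frac{\theta_t^2}{e_l}\,\kappa\|r^l\|_2^2\|\Psi_lv\|_2^2\le\kappa\theta_t^2\sum_l\|\Psi_lv\|_2^2=\kappa\theta_t^2 .
\end{equation}
This is where the coherence disappears. The covariance of $(Y_a)_{(j)}$ has norm at most $\kappa\theta_t^2$ and trace at most $2g\kappa\theta_t^2$. By Lemma \ref{mean}, except with probability $2Ge^{-c_1\Lambda}$, the estimate in (c) has error at most
\[
C_0\sqrt\kappa\,\theta_t\big(\sqrt{2g/\Lambda}+\sqrt{c_1}\big)\le\theta_t
\]
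in every group.

An idle level can be bad only if $\|x-u\|_2>\theta_t$. Since $\|r\|_2\ge\|x-u\|_2$, this forces $\lambda_t>\Lambda$, and then by \eqref{poi} the level is idle with probability at most $e^{-\Lambda/8}$. Hence the level is bad with conditional probability at most
\[
\delta=2Ge^{-c_1\Lambda}+e^{-\Lambda/8}.
\]
If $\lambda_t<1$, a bad level must have $N^{(t)}\ge\Lambda/2$, which by \eqref{poi} has probability at most $\lambda_t/\lceil\Lambda/2\rceil!\le\delta\lambda_t$. As $1-e^{-\lambda}\ge\frac12\min\{\lambda,1\}$, in all cases
\[
\PP\{\text{level $t$ is bad}\mid\mathcal F_{t-1}\}\le2\delta\,\PP\{N^{(t)}\ge1\mid\mathcal F_{t-1}\}.
\]
Summing over $t$, we find that a bad level occurs with probability at most $2\delta(N_*+1)$. This is at most $\eta/4$ for large $C_1$.

Finally, $\prod_{t\le T}2^{N^{(t)}}e^{-\lambda_t}$ is a nonnegative martingale of mean one, by \eqref{poi}. The maximal inequality shows that, except with probability $2^{-N_*}e^{N_*/4}\le\eta/4$,
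\begin{equation}\label{bud}
\sum_{t\le T}N^{(t)}>N_*\quad\text{implies}\quad\sum_{t\le T}\lambda_t>N_*/4,\qquad\text{for every } T .
\end{equation}

\smallskip\noindent\emph{Step 4: conclusion.}
Assume that none of the four exceptional events occurs. Every value of $\widehat x$ set at level $t$ has error at most $\theta_t$. This includes $t=0$, since $\theta_0\ge\|y\|_2\ge\|x\|_2$; in particular, the output is correct if $\theta_0=0$.

At the end of each completed level $t\ge0$ we have $J(5\theta_t)\subset I$. For $t=0$ the left side is empty, and after a fit this is \eqref{sand}. After an idle level, $\widehat x=u$ vanishes outside $I$, so even $J(\theta_t)\subset I$. By \eqref{fit}, the residual at the start of level $t$ therefore has norm at most $C_4R(10\theta_t)$. Hence
\[
\lambda_t\le6C_4^2\Lambda\,R(10\theta_t)^2/\theta_t^2 .
\]
Group $j$ contributes to $R(10\theta_t)$ only while $\theta_t\ge\|x_{(j)}\|_2/10$. Summing geometric series, we get
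\begin{align}
\sum_{t\le T}\lambda_t&\le8C_4^2\Lambda\Big(\frac{\|w\|_2^2}{\theta_T^2}+\sum_j\min\Big\{100,\frac{\|x_{(j)}\|_2^2}{\theta_T^2}\Big\}\Big)\nonumber\\
&\le8C_4^2\Lambda\big(100s+\sigma^2/\theta_T^2\big).\label{cost}
\end{align}

Let $T$ be the level at which the procedure stops. If it stops in (a), then $r=0$ and the output is $x$. If it stops in (b), then \eqref{bud}, \eqref{cost} and the choice of $C_2$ give $\sigma^2/\theta_T^2>4s$. The output was set at level $T-1$, so its error is at most $2\theta_T\le\sigma/\sqrt s$. If it stops in (d), then $J(\theta_T)\supset I'$ has more than $2s$ elements. Thus $\sigma^2\ge s\theta_T^2$, and the error is at most $\theta_T\le\sigma/\sqrt s$. The proof is complete.
\end{proof}

\begin{mycor}
Let $x^\sharp$ be obtained from $\widehat x$ by keeping its $s$ largest groups. On the event \eqref{err},
\[
\|x^\sharp-x\|_2\le5\big(\sigma_s(x)^2+\|\nu\|_2^2\big)^{1/2}.
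\]
\end{mycor}
\begin{proof}
Let $J$ and $\widehat J$ index the $s$ largest groups of $x$ and $\widehat x$. For $j\in J\setminus\widehat J$ and $j'\in\widehat J\setminus J$ we have $\|x_{(j)}\|_2\le\|x_{(j')}\|_2+2\sigma/\sqrt s$. Pairing these two sets gives $\|x_{J\setminus\widehat J}\|_2\le3\sigma$. Therefore
\[
\|x^\sharp-x\|_2\le\|(\widehat x-x)_{\widehat J}\|_2+\|x_{J\setminus\widehat J}\|_2+\|x-x_J\|_2\le5\sigma.\qedhere
\]
\end{proof}

\begin{myrem}
The decoder does not search over supports. It solves $O(s)$ convex programs and computes $O(sG)$ mean estimates, and estimators as in Lemma \ref{mean} can be computed in polynomial time \cite{Hop}. We have not tried to minimize the number of rounds of feedback.
\end{myrem}

\subsection{Lower bounds}
We finally examine the sharpness of Theorem \ref{main}. In this subsection $\Psi=I_D$ and $\nu=0$, and every group has size $g$ and lies within one block. The decoder may know all rows in advance, and the implicit constants are universal.

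\begin{mytheo}\label{low}
Let $G\ge sL$. Consider a procedure which satisfies \eqref{err} with probability at least $3/4$ for each $x$.
\begin{enumerate}
\item[(i)] If its heights do not depend on the measurements, it reads at least $\frac34Lsg$ rows in expectation.
\item[(ii)] If for some realization of the rows and of its internal randomness it recovers all $s$-group-sparse vectors, then for that realization it reads at least $Lsg$ rows when $x=0$.
\item[(iii)] If $G\ge(sL)^2$ and it never reads more than $M$ rows, then $M\gtrsim s(g+\log G)+L$. If in addition the entries take the values $\pm1$, then
\[
M\gtrsim s(g+\log G)+L\log(2\min\{s,L\}).
\]
\end{enumerate}
\end{mytheo}

\begin{proof}
Let $U_l$ be the real span of the coordinates of $s$ groups of block $l$, and let $x$ be standard Gaussian in $U_l$. Given fewer than $sg$ fixed linear measurements, $x$ has a non-atomic law, so it is recovered with probability zero. In case (i) this gives $\PP\{m_l\ge sg\}\ge3/4$ for every $l$, as required. In case (ii), if $m_l<sg$ when $x=0$, then some nonzero vector of $U_l$ lies in the kernel of $\Phi_l$. It produces the same run as $0$, which is impossible.

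We turn to (iii). For signals supported in the first block, and given the rows and the internal randomness, the output is a function of the first $M$ measurements of that block. The preceding argument thus gives $M\ge sg$.

The term $s\log G$ follows from the Gaussian channel argument of Price and Woodruff \cite{PW}. Let $p=\lfloor G/(sL)\rfloor\ge\max\{s,\sqrt G/2\}$. Choose $sp$ coordinates from different groups of the first block, and divide them into $s$ lots of size $p$. Let $z$ have one entry $\pm1$ in each lot, with independent uniform positions and signs. Let $z'$ be an independent centered Gaussian vector on these coordinates with covariance $I/(1000p)$, and put $x=z+z'$. By Markov's inequality for the second and fourth moments,
\[
\PP\{\|z'\|_2^2>s/100\}\le0.1,\qquad\PP\{\|z'\|_\infty\ge0.4\}\le0.01 .
\]
Since $\sigma_s(x)\le\|z'\|_2$, rounding $\widehat x$ recovers $z$ with probability more than $1/2$. The covariance of $z$ is $I/p$, so $M$ linear measurements of $x$ have mutual information at most $\frac M2\log1001$ with $z$. Fano's inequality yields
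\[
\tfrac M2\log1001\ge\tfrac s2\log(2p)-\log2 .
\]
Together with $M\ge1$, this gives $M\gtrsim s\log G$.

Next, suppose that $M\le L/2$, and let $x$ be a coordinate vector in a uniformly chosen block. With probability at least $3/8$, the run on the zero signal returns $0$ and does not visit this block. The run on $x$ is then the same and fails. Hence $M>L/2$.

Finally, let the entries be $\pm1$. Put $n=\min\{s,L\}/40$ and $k=\lfloor\log_2n\rfloor-2$. Since $M>L/2$, we may assume $k\ge1$. Suppose that $M\le kL/4$. Independently for each $l$, let $x^l=0$ with probability $1-n/L$, and otherwise let $x^l$ be the difference of two distinct coordinate vectors chosen uniformly. With probability at least $0.9$, at most $10n$ blocks are nonzero. In that case $x$ is $s$-group-sparse, and at least $L/2$ blocks are \emph{silent}: at most $k$ of their rows are read, and all these measurements vanish. Thus
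\begin{equation}\label{sil}
\PP\{\widehat x=x\text{ and at least $L/2$ blocks are silent}\}\ge0.9\cdot\tfrac34 .
\end{equation}
Given the rows, the internal randomness and the observed measurements, the blocks of $x$ are independent, each being conditioned only on its own measurements. In a silent block $\Phi_l$ has at most $2^k$ different columns. Since $d\ge s\ge2^{k+1}$, the columns in two random distinct positions agree with probability at least $(d2^{-k}-1)/(d-1)\ge2^{-k-1}$. So $x^l\ne0$ has conditional probability at least $2^{-k-1}n/L$, while $x^l=0$ has conditional probability at least $1-n/L$. No value of $x^l$ therefore has conditional probability above $1-2^{-k-1}n/L$. The left side of \eqref{sil} is at most $\exp(-2^{-k-2}n)\le e^{-1}$, a contradiction.
\end{proof}

\begin{myrem}
Take Rademacher entries, $\eta=1/4$ and $G\ge(sL)^2$. If $L$ is at most a fixed power of $s$, Theorems \ref{main} and \ref{low} determine the worst-case number of rows over all bases and partitions, up to a constant factor. For larger $L$ the only remaining gap is between $L\log(2s)$ and $L\log(2sL)$, and we do not know which is correct.
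\end{myrem}

\end{document}
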